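# Gap guarantees for composite relaxations in factorable programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we bound the distance between the composite relaxations of He and Tawarmalani and the convex hull. Suppose that, at some point, the McCormick relaxation of a product of two functions of separate variables has $\rho$ times the error of the convex hull. We show that $n-1$ estimators per factor reduce this ratio to at most $1+n(\rho^{1/n}-1)$, and hence to $1+\ln\rho$ in the limit. Both bounds are sharp. For every polynomial outer-function of degree $D$, the limiting gap ratio is at most $1+81D^2\ln\rho$, regardless of the number of inner-functions. These bounds hold in the space that has a variable for each inner-function. They also hold on every cell of the discretized (MIP) relaxation, without recomputing estimators. Finally, for a product of two affine functions over a convex body in $\mathbb R^m$, composite relaxations reduce the worst-case volume ratio from $\Theta(m)$ to $\Theta(\log m)$.

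**Key words.** Mixed-Integer Nonlinear Programming, Composite Relaxation, MIP Relaxation, Convex Hull, Convex Order

**AMS subject classifications.** 90C26, 90C11, 60E15

## 1. Introduction

When factorable programming [10] relaxes the outer-function of a composite function, it uses only bounds on the inner-functions. The composite relaxations of He and Tawarmalani [3] also use bounded estimators of these functions. For supermodular, concave-extendable outer-functions they can be separated quickly, and their limit with infinitely many estimators is related to optimal transport [4]. In [5], they are combined with an incremental formulation to give mixed-integer programming (MIP) relaxations, which close 60–70% of the McCormick gap on polynomial test problems.

The general theory of their strength is qualitative. They are at least as tight as factorable relaxations [3], but even their limit misses the convex envelope of $x_1^2x_2^2$ over a square [15]. For McCormick relaxations of multilinear functions over boxes, there are quantitative comparisons with the convex hull, by gap ratios [1, 7] and by volume [13]. We are not aware of such a comparison for composite relaxations.

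In this paper, we ask how much of the distance between a factorable relaxation and the convex hull can remain after estimators are added. For products, $n-1$ estimators per factor essentially replace the ratio to the hull by its $n$th root, and all estimators together replace it by its logarithm. For example, a McCormick ratio of $10^4$ falls to at most $199$ with one estimator per factor, to at most $37$ with three, and below $10.3$ in the limit. A logarithmic bound persists for all polynomial outer-functions. It also persists after discretization, because globally valid estimators turn out to be as strong on each cell as locally computed ones.

These are guarantees for the framework. They assume the strongest admissible estimators and exact convexification of the outer-function. Except in Section 6.2, the estimators may be chosen after seeing the point, as in a separation routine.

Our proofs regard a point of the relaxation as a random vector, following [4]. Using all estimators then amounts to replacing a family of distributions by its supremum in the convex order [6]. Mao, Wang, and Wu [8] study this operation in risk management and show that, for convex families, it preserves the worst-case expected shortfall. Lemma 2.2 is a version of that fact. We quantify what the operation loses for polynomials in several random variables. The logarithm in Section 3 arises from integrating a weak-type bound on the maximal function of Hardy and Littlewood [2].

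Section 2 gives the probabilistic description. Section 3 proves the sharp bounds for products, and Section 4 treats polynomial outer-functions and nonlinear inner-functions. Section 5 transfers the bounds to MIP relaxations. Section 6 considers factors that share variables and compares volumes.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The graph of $g$ is $\operatorname{gr}(g)$, and its envelopes over $X$ are $\operatorname{conv}_X(g)$ and $\operatorname{conc}_X(g)$. The random variable $U$ is uniform on $(0,1)$. A random variable is *centered* if it has mean zero. Probability spaces are enlarged whenever needed.

## 2. Preliminaries

Let $X\subseteq\mathbb R^m$ be compact and convex. Let $f:X\to[f^L,f^U]\subseteq\mathbb R^d$ and $\phi:\mathbb R^d\to\mathbb R$ be continuous, with $f^L<f^U$. The instance is *separable* if $X=X_1\times\dots\times X_d$ and $f_i$ depends only on the block $x_i\in X_i$.

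A *grid with $n$ intervals* consists of *levels* $f_i^L=a_{i0}<\dots<a_{in}=f_i^U$ for $i\in[d]$. Define
$$\sigma_i(y)=(\min\{y,a_{ij}\})_{j=0}^n,\qquad Q=\prod_{i=1}^d\operatorname{conv}\{\sigma_i(a_{i0}),\dots,\sigma_i(a_{in})\},$$
and let $\bar\phi(s)=\phi(s_{1n},\dots,s_{dn})$ on $Q$. The strongest estimators admitted in [3, 5] are
$$u_{ij}=\operatorname{conv}_X(\min\{f_i,a_{ij}\}),\qquad o_{ij}=\operatorname{conc}_X(\max\{f_i,a_{ij}\}).$$
With them, the composite relaxation of $\mu=\phi(f(x))$ is
$$(s,\mu)\in\operatorname{conv}(\operatorname{gr}\bar\phi),\qquad u_{ij}(x)\le s_{ij},\qquad s_{in}+a_{ij}-s_{ij}\le o_{ij}(x)\quad\text{for all }i,j.\tag{2.1}$$
For $n=1$, this is the factorable relaxation built from the envelopes of each $f_i$ over $X$ and of $\phi$ over $[f^L,f^U]$.

Fix $x\in X$, and let $I_a$ be the interval of values $\mu$ allowed by (2.1). Let $I_n$ be the intersection of $I_a$ over all grids with $n$ intervals, and let $I_\infty=\bigcap_nI_n$. The convex hull of $\operatorname{gr}(\phi\circ f)$ gives the interval
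$$I_*=\{\mathbb E\,\phi(f(\xi))\mid \xi\in X,\ \mathbb E\xi=x\}.$$
For each of these subscripts, define the *errors* and the *gap* by
$$e^+_\bullet=\max I_\bullet-\phi(f(x)),\qquad e^-_\bullet=\phi(f(x))-\min I_\bullet,\qquad g_\bullet=e^+_\bullet+e^-_\bullet.$$

Let $C_i^+(t)$ and $C_i^-(t)$ be the maxima of $\mathbb E(f_i(\xi)-t)^+$ and $\mathbb E(t-f_i(\xi))^+$ over random $\xi\in X$ with mean $x$. A random variable $F_i\in[f_i^L,f_i^U]$ is *feasible at level $t$* if
$$\mathbb E(F_i-t)^+\le C_i^+(t)\quad\text{and}\quad\mathbb E(t-F_i)^+\le C_i^-(t).\tag{2.2}$$
A random vector $F$ is *$a$-feasible* if each $F_i$ is feasible at $a_{i0},\dots,a_{in}$.

**Lemma 2.1.** *We have $I_a=\{\mathbb E\,\phi(F)\mid F\text{ is }a\text{-feasible}\}$.*

*Proof.* Note that $u_{ij}(x)=a_{ij}-C_i^-(a_{ij})$ and $o_{ij}(x)=a_{ij}+C_i^+(a_{ij})$. If $F$ is $a$-feasible, then $S=(\sigma_i(F_i))_i$ lies in $Q$, and $(\mathbb ES,\mathbb E\,\phi(F))$ satisfies (2.1).

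Conversely, write a solution of (2.1) as $(s,\mu)=\mathbb E(S,\bar\phi(S))$ with $S\in Q$, and put $F_i=S_{in}$. On $Q$ we have $S_{ij}\le\min\{F_i,a_{ij}\}$. Hence $\mathbb E\min\{F_i,a_{ij}\}\ge s_{ij}$ and $\mathbb E\max\{F_i,a_{ij}\}\le s_{in}+a_{ij}-s_{ij}$, which gives (2.2). ∎

Adding levels therefore shrinks $I_a$. To bound $I_n$, it suffices to specify at most $n-1$ interior levels for each $i$.

We use the following standard facts [12]. For a bounded random variable $Y$, let $q_Y$ be a nonincreasing function such that $q_Y(U)$ has the law of $Y$. Then $L_Y(p)=\int_0^pq_Y$ is concave, equals the maximum of $\mathbb E[Y\mathbf 1_A]$ over events of probability $p$, and satisfies
$$\mathbb E(Y-t)^+=\max_{0\le p\le1}\{L_Y(p)-tp\}.\tag{2.3}$$
For $Y$ and $Z$ with equal means, the *convex order* $Y\preceq Z$ means that $\mathbb E(Y-t)^+\le\mathbb E(Z-t)^+$ for all $t$, or equivalently that $L_Y\le L_Z$. By Strassen's theorem [14], it holds exactly when some coupling satisfies $\mathbb E[Z\mid Y]=Y$. Finally, the rearrangement inequality $\mathbb E\prod_iY_i\le\int_0^1\prod_iq_{Y_i}$ holds for two factors, and for any number of nonnegative factors.

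Define $L_i(p)=\sup\{L_{f_i(\xi)}(p)\mid\xi\in X,\ \mathbb E\xi=x\}$.

**Lemma 2.2.** *The function $L_i$ is concave, has slopes in $[f_i^L,f_i^U]$, and satisfies $C_i^+(t)=\max_p\{L_i(p)-tp\}$. For every $p\in[0,1]$, there is a level such that every $F_i$ feasible at this level has $L_{F_i}(p)\le L_i(p)$.*

*Proof.* Concavity follows by mixing pairs $(\xi,\mathbf 1_A)$. The slope bounds hold for each $L_{f_i(\xi)}$ and pass to the supremum. The formula for $C_i^+$ follows from (2.3). If $t\in[f_i^L,f_i^U]$ is a supergradient of $L_i$ at $p$, then feasibility at $t$ gives
$$L_{F_i}(p)\le\mathbb E(F_i-t)^++tp\le C_i^+(t)+tp=L_i(p).\qquad∎$$

We say that such a level *controls* $p$.

Most of our results are stated for affine $f$. This case describes arbitrary inner-functions once a variable has been introduced for each of them: $X_i$ becomes a convex relaxation of $\operatorname{gr}(f_i)$, and the inner-function becomes a coordinate. Estimators may then involve the new variables, as they do in the propagation algorithm of [5]. Section 4.2 returns to the original variables.

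For affine $f$, we translate $f$ and $\phi$ so that $f(x)=0$. We write $[f_i^L,f_i^U]=[-\alpha_i,\beta_i]$ and denote the linear part of $f_i$ by $\ell_i$. Feasibility at the two end levels now says that $F_i$ is centered, and then the two inequalities in (2.2) are equivalent. In particular, adding an affine function to $\phi$ changes no error. Moreover,
$$L_i(p)=\max_{\eta\in K_p}\ell_i(\eta),\qquad K_p=p(X-x)\cap(1-p)(x-X).\tag{2.4}$$
Indeed, $\mathbb E[(\xi-x)\mathbf 1_A]\in K_p$ whenever $\Pr(A)=p$. Conversely, for $0<p<1$ and $\eta\in K_p$, let $\xi_\eta$ equal $x+\eta/p$ with probability $p$ and $x-\eta/(1-p)$ otherwise. Then $\xi_\eta$ lies in $X$ and has mean $x$. It follows from (2.4) that $0\le L_i(p)\le\min\{\beta_ip,\alpha_i(1-p)\}$.

## 3. Sharp guarantees via two-point distributions

Define
$$\psi_n(\rho)=1+n(\rho^{1/n}-1),\qquad\psi_\infty(\rho)=\lim_{n\to\infty}\psi_n(\rho)=1+\ln\rho .$$
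We first bound a covariance by the area under a curve.

**Lemma 3.1.** *Let $Y_1,Y_2$ be bounded and centered, with $Y_1\le\beta_1$. Put $v(p)=L_{Y_1}(p)/p$ and $w(p)=L_{Y_2}(p)/(1-p)$. If $\Gamma\ge0$ is a Borel function with $w\le\Gamma(v)$ on $(0,1)$, then*
$$\mathbb E\,Y_1Y_2\le\int_0^{\beta_1}\Gamma(y)\,dy.$$

*Proof.* By concavity, $v$ is nonincreasing and locally Lipschitz, with values in $[0,\beta_1]$. Also, $q_{Y_1}=v+pv'$ almost everywhere. Since $L_{Y_2}$ vanishes at $0$ and $1$, rearrangement and integration by parts give
$$\mathbb E\,Y_1Y_2\le\int_0^1(v+pv')\,q_{Y_2}\,dp=\int_0^1(-v')\,(L_{Y_2}-p\,q_{Y_2})\,dp.$$
The average of $q_{Y_2}$ over $(p,1)$ is $-w(p)$, so $q_{Y_2}(p)\ge-w(p)$. Thus $L_{Y_2}-pq_{Y_2}\le w\le\Gamma(v)$. Substituting $y=v(p)$ completes the proof. ∎

For affine $f$, let
$$\kappa=\sup_{0<p<1}\frac{L_1(p)L_2(p)}{p(1-p)}.$$

**Lemma 3.2.** *Let $f$ be affine and $\phi(f)=f_1f_2$. For every $\theta\ge1$,*
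$$e_n^+\le\theta^{1-n}e_1^++(n-1)(\theta-1)\kappa.$$

*Proof.* The McCormick inequalities give $e_1^+=\min\{\beta_1\alpha_2,\beta_2\alpha_1\}$. We may assume that $e_1^+=\beta_1\alpha_2>0$. Fix $h>\kappa$, and let $b_j=\beta_1\theta^{j-n}$ for $j\in[n]$. For $j<n$, consider the sets
$$\{p\mid L_1(p)/p\le b_j\}\quad\text{and}\quad\{p\mid L_2(p)/(1-p)\le h/b_j\}.$$
They are closed in $(0,1)$, and they cover it because $h>\kappa$. The first contains all $p$ near $1$, and the second all $p$ near $0$. Hence they share a point $p_j$. For both factors, choose levels that control $p_1,\dots,p_{n-1}$.

Let $(Y_1,Y_2)$ be feasible for this grid, and define $v,w$ as in Lemma 3.1. Then $v(p_j)\le b_j$ and $w(p_j)\le h/b_j$. The function $w$ is nondecreasing and at most $\alpha_2$. If $v(p)>b_j$, then $p<p_j$, and so $w(p)\le h/b_j$. We may therefore take $\Gamma=\alpha_2$ on $[0,b_1]$ and $\Gamma=h/b_j$ on $(b_j,b_{j+1}]$. This gives
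$$\mathbb E\,Y_1Y_2\le b_1\alpha_2+(n-1)(\theta-1)h.$$
Now let $h$ decrease to $\kappa$. ∎

**Theorem 3.3.** *Let the instance be separable, with $f$ affine and $\phi(f)=f_1f_2$. For both signs and every $\theta\ge1$,*
$$e_n^\pm\le\theta^{1-n}e_1^\pm+(n-1)(\theta-1)e_*^\pm.\tag{3.1}$$
*Consequently, if $e_*^\pm\le h$ and $e_1^\pm\le\rho h$ with $\rho\ge1$, then $e_n^\pm\le\psi_n(\rho)h$ for all $n\le\infty$. The same statements hold for the gaps.*

*Proof.* For $\eta\in K_p$,
$$\mathbb E\,f_1(\xi_\eta)f_2(\xi_\eta)=\frac{\ell_1(\eta)\ell_2(\eta)}{p(1-p)}\in I_*.\tag{3.2}$$
By separability, $K_p$ is a Cartesian product, so a single $\eta$ maximizes both $\ell_1$ and $\ell_2$. Hence $\kappa\le e_*^+$, and Lemma 3.2 gives (3.1) for the upper error. Replacing $f_2$ by $-f_2$ gives it for the lower error, and adding the two gives it for the gap. Finally, choose $\theta=\rho^{1/n}$. ∎

The next result needs no variables for the inner-functions and allows any number of factors.

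**Theorem 3.4.** *Let the instance be separable, with $f$ continuous, $f^L=0$, and $\phi(f)=f_1\cdots f_d$. Suppose that $h=\max I_*>0$, and let $\rho=(\max I_1)/h$. Then $\max I_n\le\psi_n(\rho)h$ for all $n\le\infty$.*

*Proof.* Scale so that $f_i^U=1$. The concave envelope of the product over the unit cube is the minimum of the coordinates. Hence $\rho h=\min_iL_i(1)$, and we may assume that the minimum occurs at $i=d$.

Take pairs $(\xi_i,\mathbf 1_A)$ that nearly attain $L_i(p)$. Couple them so that they share $A$ and are conditionally independent given $\mathbf 1_A$. Since $f\ge0$, this shows that
$$L_d(p)\prod_{i<d}\frac{L_i(p)}p\le h\qquad\text{for }0<p\le1.\tag{3.3}$$
Let $b_j=\rho^{(j-n)/n}$ for $j\in[n]$. For $j<n$, continuity gives $p_j$ with $L_d(p_j)=h/b_j$. For every factor, choose levels that control these points, and let $F$ be feasible.

For $p\ge p_j$ we have $q_{F_i}(p)\le L_i(p_j)/p_j$, so (3.3) gives $\prod_{i<d}q_{F_i}(p)\le b_j$. Therefore
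$$\prod_{i<d}q_{F_i}(p)\le b_1+\sum_{j<n}(b_{j+1}-b_j)\mathbf 1[p<p_j].$$
Multiply by $q_{F_d}$ and integrate. By rearrangement,
$$\mathbb E\prod_iF_i\le b_1\rho h+\sum_{j<n}(b_{j+1}-b_j)\frac h{b_j}=\psi_n(\rho)h.\qquad∎$$

**Proposition 3.5.** *Fix $\rho>1$.*

(a) *There is a sequence of instances of Theorem 3.3 along which $e_1^+/e_*^+\to\rho$ and $e_n^+/e_*^+\to\psi_n(\rho)$ for every $n\le\infty$.*

(b) *For each $d\ge2$, there is a sequence of instances of Theorem 3.4 with ratio $\rho$ along which $(\max I_n)/h\to\psi_n(\rho)$ for every $n\le\infty$.*

*Proof.* See Appendix A.1. ∎

*Remark 3.6.* For $n=2$, the envelopes of the bilinear term over $Q$ are the twelve inequalities propagated in [5, Section 6.1]. The worst-case one-sided ratio for the closure of these inequalities is therefore exactly $2\sqrt\rho-1$.

## 4. Guarantees for composite functions

Throughout this section, the instance is separable.

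### 4.1. Polynomial outer-functions

Let $f$ be affine. Call a random variable *realizable* for $f_i$ if it has the law of $f_i(\xi_i)$ for some $\xi_i\in X_i$ with mean $x_i$.

**Lemma 4.1.** *Mixtures of realizable variables are realizable. If $Z$ is realizable and $Y\preceq Z$, then $Y$ is realizable. If every component $Z_i$ of a random vector $Z$ is realizable for $f_i$, then $\mathbb E\,\phi(Z)\in I_*$.*

*Proof.* The first claim is immediate. For the second, use a coupling with $\mathbb E[f_i(\xi_i)\mid Y]=Y$, and replace $\xi_i$ by $\mathbb E[\xi_i\mid Y]$. For the third, evaluate the map $z\mapsto\mathbb E[\xi_i\mid f_i(\xi_i)=z]$ at $Z_i$ for each $i$. This gives a random point of $X$ with mean $x$ whose image under $f$ is $Z$. ∎

The main step splits a feasible variable into two parts. One is small. The other becomes realizable when it is switched on only with probability $1/(2k)$.

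**Lemma 4.2.** *Let $k\ge1$ be an integer, $r>1$, and $i\in[d]$. There are at most $2k+2$ levels such that every centered $Y\in[-\alpha_i,\beta_i]$ feasible at these levels can be written as*
$$Y=rG+r^{-k}B.$$
*Here $G$ and $B$ are centered functions of $Y$ with values in $[-\alpha_i,\beta_i]$. Moreover, $\chi G$ is realizable when $\chi$ is an independent Bernoulli variable with mean $1/(2k)$.*

*Proof.* We drop the index $i$. If $L\equiv0$, the level $0$ forces $Y=0$. Otherwise, let
$$\beta'=\lim_{p\to0}\frac{L(p)}p\in(0,\beta],\qquad\alpha'=\lim_{p\to1}\frac{L(p)}{1-p}\in(0,\alpha].$$
For $j\in[k]$, choose $p_j,p_j'\in(0,1)$ with
$$L(p_j)=r^{-j}\beta'p_j,\qquad L(p_j')=r^{-j}\alpha'(1-p_j').$$
Use $2k$ levels that control these points, together with the levels $\beta'$ and $-\alpha'$. Since $C^+(\beta')=0$ and $C^+(-\alpha')=\alpha'$, the last two force $-\alpha'\le Y\le\beta'$.

Let $\underline L$ interpolate $L$ linearly at $0$, $1$, and the $2k$ chosen points. Set $p_0=0$. For $p_{j-1}<p\le p_j$, concavity gives
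$$\frac{L_Y(p)}p\le r^{1-j}\beta'=r\,\frac{\underline L(p_j)}{p_j}\le r\,\frac{\underline L(p)}p.$$
For $p>p_k$, it gives $L_Y(p)\le r^{-k}\beta p$. Thus $L_Y(p)\le\max\{r\underline L(p),r^{-k}\beta p\}$. The same argument from the other endpoint gives $L_Y(p)\le\max\{r\underline L(p),r^{-k}\alpha(1-p)\}$. Hence
$$L_Y\le r\underline L+r^{-k}\Lambda,\qquad\text{where }\Lambda(p)=\min\{\beta p,\alpha(1-p)\}.$$

The variables $G^*=\underline L'(U)$ and $B^*=\Lambda'(U)$ are centered and lie in $[-\alpha,\beta]$. The last inequality says that $Y\preceq rG^*+r^{-k}B^*$. Take the coupling given by Strassen's theorem, and put $G=\mathbb E[G^*\mid Y]$ and $B=\mathbb E[B^*\mid Y]$. This gives the decomposition.

Since $\chi G\preceq\chi G^*$, it remains to show that $\chi G^*$ is realizable. For each chosen point $p$, let $Z_p$ equal $L(p)/p$ with probability $p$ and $-L(p)/(1-p)$ otherwise. By (2.4), each $Z_p$ is realizable, and so is the uniform mixture $Z$ of these $2k$ variables. By (2.3),
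$$\mathbb E(G^*-t)^+=\max_p\mathbb E(Z_p-t)^+,$$
where $p$ runs over the chosen points. All these variables are centered, so the same identity holds for $(t-\cdot)^+$. For $t\ge0$, we obtain
$$\mathbb E(\chi G^*-t)^+=\tfrac1{2k}\,\mathbb E(G^*-t)^+\le\mathbb E(Z-t)^+.$$
For $t\le0$, we similarly obtain $\mathbb E(t-\chi G^*)^+\le\mathbb E(t-Z)^+$. Hence $\chi G^*\preceq Z$, and Lemma 4.1 applies. ∎

We need two classical inequalities [11]. Let $P$ have degree at most $D$ and satisfy $|P|\le1$ on $[0,1]$. Markov's inequality states that $|P'|\le2D^2$ on $[0,1]$. Chebyshev's inequality states that $|P(R)|\le T_D(2R-1)$ for $R\ge1$, where $T_D$ is the Chebyshev polynomial. Writing $R=\cosh^2y$, we have $T_D(2R-1)=\cosh(2Dy)$, and so
$$T_D(2R-1)\le\min\bigl\{(4R)^D,\ \cosh\bigl(2D\sqrt{R-1}\bigr)\bigr\}.\tag{4.1}$$

**Theorem 4.3.** *Let $f$ be affine and let $\phi$ be a polynomial of degree $D\ge2$. If $g_*\le h$ and $g_1\le\rho h$ with $\rho\ge1$, then*
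$$g_\infty\le(1+81D^2\ln\rho)\,h\qquad\text{and}\qquad g_{2k+3}\le2(k+D^2)\,8^D\rho^{D/k}\,h\quad\text{for all }k\ge1.$$

*Proof.* Assume that $\phi(0)=0$ and $\rho>1$. Fix $k$ and $r>1$, and use the levels of Lemma 4.2 for every $i$. Decompose a feasible vector componentwise as $Y=rG+r^{-k}B$, and define
$$\Phi(t,\lambda)=\mathbb E\,\phi\bigl(t((1-\lambda)G+\lambda B)\bigr).$$
This polynomial has degree at most $D$ in each variable. For $(t,\lambda)\in[0,1]^2$, the argument of $\phi$ is centered and lies in $[f^L,f^U]$, so $\Phi(t,\lambda)\in I_1$. Markov's inequality, applied after subtracting the midpoint of $I_1$, gives $|\partial_\lambda\Phi|\le D^2g_1$ on the square.

Use a single Bernoulli variable $\chi$ for all components. For $t\in[0,1]$, we have $t\chi G_i\preceq\chi G_i$. By Lemmas 4.1 and 4.2,
$$\frac{\Phi(t,0)}{2k}=\mathbb E\,\phi(t\chi G)\in I_*.$$

Let $R=r+r^{-k}$ and $\lambda=r^{-k}/R$. For $t\in[0,1]$, it follows that $\Phi(t,\lambda)$ lies in the interval $2kI_*+D^2r^{-k}g_1[-1,1]$, which does not depend on $Y$. Since $\mathbb E\,\phi(Y)=\Phi(R,\lambda)$, Chebyshev's inequality gives
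$$g_{2k+3}\le2\,T_D(2R-1)\,\bigl(k+D^2r^{-k}\rho\bigr)\,h.\tag{4.2}$$

Taking $r=\rho^{1/k}$ and using $R\le2r$ in (4.1) proves the second bound.

For the first bound, if $\rho\le D^2$, then $g_\infty\le\rho h$ and $\rho\le1+\rho\ln\rho\le1+D^2\ln\rho$. Otherwise, take $r=1+D^{-2}$ and $k=\lceil4D^2\ln\rho\rceil$. Since $\ln r\ge1/(2D^2)$, we have $r^{-k}\le\rho^{-2}\le1/(D^2\rho)$. Thus $R-1\le2/D^2$ and $T_D(2R-1)\le\cosh(2\sqrt2)<9$. Now (4.2) gives
$$g_\infty\le18(k+1)h\le81D^2(\ln\rho)\,h,$$
where the last step uses $D^2\ln\rho\ge4$. ∎

Neither bound depends on $d$, on $m$, or on the coefficients of $\phi$. The dependence on the degree, however, cannot be removed.

*Example 4.4.* Let $N\ge11$ be an integer. Define
$$X_0=\{(y,z)\mid0\le z\le1,\ \exp(Nz)\le y\le\exp(N)\},\qquad f_0(y,z)=z.$$
For $k\in[N]$, let $X_k=[0,1]$ and $f_k(x_k)=x_k$. All bounds are $[0,1]$. Let $M_z$ be binomial with parameters $N^2$ and $z$, and set
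$$\phi(f)=\sum_{k=1}^N\exp(k)\,f_k\,\Pr(M_{f_0}\ge kN).$$
This polynomial has degree $N^2+1$.

Let $\tau$ be exponential with mean one. Put $F_0=\min\{\tau,N\}/N$ and $F_k=\mathbf 1[\tau\ge k]$. Consider the point with $x_0=(6,\mathbb EF_0)$ and $x_k=\exp(-k)$. Since $0\le\phi\le\sum_k\exp(k)f_k$, we have $I_1\subseteq[0,N]$. Summing a geometric series and applying Hoeffding's lemma shows that, on $X$,
$$\phi\circ f\le\frac{\mathbb E\exp(M_z/N)}{1-\exp(-1)}\le\frac{\exp(Nz+1/8)}{1-\exp(-1)}\le1.8\,y.$$
Hence $I_*\subseteq[0,11]$.

The vector $F$ is feasible at all levels. For $k\ge1$, this holds because $F_k$ is realizable. For $F_0$ and $0<t<1$, let $Z$ be the conditional expectation of $F_0$ given $\mathbf 1[\tau>Nt]$. Then $NZ\le Nt+1$ when $\tau>Nt$, and $NZ\le1$ otherwise. So $\mathbb E\exp(NZ)\le2\exp(1)<6$, and $Z$ is realizable. Therefore $\mathbb E(F_0-t)^+\le\mathbb E(Z-t)^+\le C_0^+(t)$.

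An integer mean of a binomial variable is also a median, so $\mathbb E\,\phi(F)\ge N/2$. Altogether,
$$g_*\le11,\qquad g_1\le N,\qquad g_\infty\ge N/2-11.$$
Thus the factor $D^2$ in the bound on $g_\infty$ cannot be replaced by $o(\sqrt D/\log D)$.

### 4.2. Nonlinear inner-functions

We now allow arbitrary continuous $f_i$, with estimators that depend only on $x$. Gaps are measured in the original space.

**Theorem 4.5.** *Let $\phi$ be multilinear of degree $D\ge2$, and suppose that $g_*\le h$ and $g_1\le\rho h$ with $\rho\ge1$. Then $g_\infty\le(5+324D^2\ln\rho)h$. If $\phi(f)=f_1f_2$, then $g_n\le(1+4\psi_n(\rho))h$ for all $n\le\infty$.*

*Proof.* Let $W_i=\operatorname{conv}(\operatorname{gr}f_i)$. Translate $f$ and $\phi$ so that the fiber of $W_i$ over $x_i$ is a symmetric interval $[-\delta_i,\delta_i]$. Consider the instance with domain $W=\prod_iW_i$, the last coordinates as inner-functions, and the point $(x,0)$. We mark its quantities by primes.

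If $(y,z)\in W$, then $(y,\phi(z))\in\operatorname{conv}(\operatorname{gr}(\phi\circ f))$. To see this, represent the blocks $(y_i,z_i)$ as means of independent points of the graphs, and use multilinearity. Hence $g_*'\le g_*$. Lemma 2.1 gives $g_1'\le g_1$. By Theorems 3.3 and 4.3, it now suffices to show that
$$g_n\le4g_n'+g_*.\tag{4.3}$$

Let $F$ be $a$-feasible and put $c=\mathbb EF$, so that $|c_i|\le\delta_i$. Let $F'$ equal $F$, $-c$, and $0$ with probabilities $1/4$, $1/4$, and $1/2$, respectively. Then $F'$ is centered. For a level $t\ge0$, Jensen's inequality gives $(\delta_i-t)^+\le C_i^+(t)$. Therefore
$$\mathbb E(F_i'-t)^+\le\tfrac12C_i^+(t).$$
If $\xi_i$ attains $C_i^+(t)$, then the equal mixture of $(\xi_i,f_i(\xi_i))$ and $(x_i,-\mathbb Ef_i(\xi_i))$ lies in $W_i$ and has mean $(x_i,0)$. So $F_i'$ is feasible at level $t$ in the primed instance. Levels $t\le0$ are handled in the same way with $C_i^-$.

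We conclude that $\frac14\mathbb E\,\phi(F)+\frac14\phi(-c)+\frac12\phi(0)\in I_a'$. Since $\phi(-c)\in I_*$,
$$I_a\subseteq4I_a'-I_*-2\phi(0).$$
Optimizing each endpoint over the grid gives (4.3). ∎

## 5. MIP relaxations and local estimators

Fix discretization points that divide $[f^L,f^U]$ into cells, and consider grids that contain these points. The MIP relaxation of [5, Section 4.1] augments (2.1) with the slopes
$$z_{ij}=\frac{s_{ij}-s_{i,j-1}}{a_{ij}-a_{i,j-1}}.$$
For each interior discretization point $a_{ij}$, it adds a binary variable with $z_{ij}\ge\delta_{ij}\ge z_{i,j+1}$. Fixing the binary variables selects a cell $H=\prod_iH_i$. It restricts $s$ to the face of $Q$ generated by the levels in $H$. By the proof of Lemma 2.1, the remaining values of $\mu$ are $\mathbb E\,\phi(F)$, where $F$ is $a$-feasible and $F\in H$ almost surely.

Let $I_n^H$ be the intersection of these sets over all grids with at most $n-1$ levels in the interior of each $H_i$. Then $I_1^H$ is the usual piecewise relaxation, which is piecewise McCormick for a bilinear term. The estimators in $I_n^H$ are computed over all of $X$. One could instead recompute them over $X^H=X\cap f^{-1}(H)$, but this gains nothing in the following setting.

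**Theorem 5.1.** *Let the instance be separable with $f$ affine, and let $x\in X^H$. For every $n$, the set $I_n^H$ equals the interval $I_n$ of the instance with domain $X^H$ and bounds $H$.*

*Proof.* Fix a block and drop its index. Write its side of the cell as $[-\alpha,\beta]$, and mark local quantities by a superscript $H$. We claim that
$$L^H(p)=\min\{L(p),\ \beta p,\ \alpha(1-p)\}.\tag{5.1}$$
The inequality $\le$ is clear. For the reverse, scale a maximizer $\eta$ in (2.4) until $\ell(\eta)$ equals the right side. Both values of $f(\xi_\eta)$ then lie in $[-\alpha,\beta]$.

Let $Y\in[-\alpha,\beta]$ be centered. It is globally feasible at every level $t\notin(-\alpha,\beta)$, because there $\mathbb E(Y-t)^+=(-t)^+$. At any other level, local feasibility implies global feasibility. Hence the local interval is contained in $I_n^H$.

For the converse, we replace each local level $t$ by at most one global level. By (5.1), Lemma 2.2, and the minimax theorem, there are $\lambda_1,\lambda_2,\lambda_3\ge0$ with sum one such that
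$$C^{+,H}(t)=\max_p\{\lambda_1L(p)+\lambda_2\beta p+\lambda_3\alpha(1-p)-tp\}.$$
Since $L_Y(p)\le\min\{\beta p,\alpha(1-p)\}$, equation (2.3) gives
$$\mathbb E(Y-t)^+\le\max_p\{\lambda_1L_Y(p)+\lambda_2\beta p+\lambda_3\alpha(1-p)-tp\}.$$
If $\lambda_1=0$, then $Y$ is already locally feasible at $t$. Otherwise, let $t'=(t-\lambda_2\beta+\lambda_3\alpha)/\lambda_1$. The two maxima equal $\lambda_1C^+(t')+\lambda_3\alpha$ and $\lambda_1\mathbb E(Y-t')^++\lambda_3\alpha$, respectively. Thus global feasibility at $t'$ implies local feasibility at $t$. If $t'\notin(-\alpha,\beta)$, no level is needed. ∎

**Corollary 5.2.** *Theorems 3.3 and 4.3 hold on every cell, with $I_n$ replaced by $I_n^H$ and with the convex hull taken over $X^H$.*

*Proof.* The local instance is separable with affine inner-functions, so Theorem 5.1 applies. ∎

*Remark 5.3.* Local bounds on estimators are proposed in [5, Section 5] as a further strengthening. They can help when the family of estimators is fixed. In the setting of Theorem 5.1, however, every gain they produce on a cell is also available from globally valid estimators.

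## 6. Extensions

### 6.1. Shared variables

Let $\phi(f)=f_1f_2$ with $f$ affine, and drop separability. Minimizing $f_1f_2$ over a polytope is NP-hard [9]. In contrast, for a polytope and a fixed grid, (2.1) has a linear formulation of polynomial size, because each estimator is described by the convex hull of two polyhedra.

**Lemma 6.1.** *Let $K$ be a compact convex set containing $0$. The range of $\ell_1\ell_2$ over $K$ has length at least $\frac14\max_K\ell_1\cdot\max_K\ell_2$.*

*Proof.* We may assume that both maxima equal one. The image of $K$ under $(\ell_1,\ell_2)$ then contains points $(1,y)$ and $(z,1)$. Let $\nu=\max\{0,-y,-z\}$. The range contains $0$ and $-\nu$, which settles the case $\nu\ge1$. Otherwise, the product at the midpoint of the two points is at least $(1-\nu)^2/4$. The length is then at least $(1-\nu)^2/4+\nu\ge1/4$. ∎

**Theorem 6.2.** *Let $X$ be any compact convex set, $f$ affine, and $\phi(f)=f_1f_2$. If $g_*\le h$ and $g_1\le\rho h$ with $\rho\ge1$, then $g_n\le8\psi_n(\rho)h$ for all $n\le\infty$.*

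*Proof.* Equation (3.2) does not use separability. Together with Lemma 6.1 for $K_p$, it gives $\kappa\le4g_*$. Apply Lemma 3.2 to $(f_1,f_2)$ and to $(f_1,-f_2)$, and add the results:
$$g_n\le\theta^{1-n}g_1+8(n-1)(\theta-1)g_*.$$
Now choose $\theta=\rho^{1/n}$. ∎

*Remark 6.3.* For nonlinear factors with shared variables, Theorem 6.2 compares against the hull of the product over a convex relaxation of $\operatorname{gr}(f)$. No such guarantee holds against the hull of $\operatorname{gr}(f_1f_2)$ itself. For $f_1(x)=x^+$ and $f_2(x)=(-x)^+$ on $[-1,1]$, the product vanishes. Yet at $x=0$, taking $F_1=F_2$ Bernoulli with mean $1/2$ shows that $g_\infty\ge1/2$.

### 6.2. Volume with a fixed grid

So far, the grid could depend on the point. For a guarantee on average, one uniform grid suffices. Let $V_\bullet=\int_Xg_\bullet\,dx$ denote the volume of a relaxation.

**Theorem 6.4.** *Let $X\subseteq\mathbb R^m$ be a convex body, and let $\phi(f)=f_1f_2$, where each $f_i$ is affine and nonconstant with $f_i(X)=[f_i^L,f_i^U]$. If $a$ is the uniform grid with $m$ intervals, then*
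$$V_1\le16(m+1)V_*\qquad\text{and}\qquad V_a\le(128+72\ln m)V_*.$$
*For $x_1x_2$ over the Euclidean unit ball, $V_1/V_*=\Omega(m)$ and $V_\infty/V_*=\Omega(\log m)$.*

*Proof.* Scale both ranges to length one. Lemma 6.1 for $X-X$ gives $y,y'\in X$ with $|\ell_1(y-y')\ell_2(y-y')|\ge1/8$. At their midpoint, $g_*\ge1/32$. The function $g_*$ is concave and nonnegative, so comparison with a cone shows that its average over $X$ is at least $1/(32(m+1))$. Since $g_1\le1/2$, the first bound follows.

Fix $x$ and an $a$-feasible vector $Y$, and write $\pi=p(1-p)$. The function $t\mapsto C_i^+(t)+tp$ has minimum $L_i(p)$ and slopes in $[p-1,p]$. At one of the two levels adjacent to a minimizer, its value is therefore at most $L_i(p)+\pi/m$. Hence $L_{Y_i}\le L_i+\pi/m$. Both $L_i$ and $L_{Y_i}$ lie in $[0,\pi]$, so
$$L_{Y_1}L_{Y_2}\le L_1L_2+2\pi^2/m.$$
In the notation of Lemma 3.1, this gives $vw\le h:=4g_*+1/(2m)$. Taking $\Gamma(y)=\min\{1,h/y\}$ yields $e_a^+\le1/m+h\ln m$. The lower error satisfies the same bound, and so
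$$g_a\le8g_*\ln m+\frac{2+\ln m}m.$$
The average of $g_*$ is at least $1/(64m)$, so integration proves the second bound. The lower bounds are proved in Appendix A.2. ∎

## 7. Conclusion

We gave worst-case guarantees for composite relaxations relative to the convex hull. First, for products, we determined the exact trade-off between the number of estimators and the one-sided error ratio. Second, we proved a logarithmic guarantee for all polynomial outer-functions. Third, we showed that the guarantees carry over to each cell of the MIP relaxation using only global estimators. Finally, we determined the order of the worst-case volume ratio for a product of two affine functions. We have not determined the best dependence on the degree in Theorem 4.3: its exponent lies between $1/2$ and $2$.

## Appendix A. Remaining proofs

### A.1. Proof of Proposition 3.5

Let $0<\epsilon<1/2$, $\gamma_1=\epsilon$, and $\gamma_2=1-\epsilon$. Put $\bar p=\epsilon$ for (a) and $\bar p=1$ for (b), and let $\omega=\bar p\rho^{-1/\epsilon}$.

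For (a), let $\alpha_i=\omega^{\gamma_i}\bar p^{1-\gamma_i}/(1-\bar p)$ and $\beta_i=1$, and define
$$X_i=\{(y,z)\mid0\le y\le1,\ -\alpha_i\le z\le y^{\gamma_i}\},\qquad f_i(y,z)=z,\qquad x_i=(\omega,0).$$
By (2.4), $L_i(p)=\min\{p,\ \omega^{\gamma_i}p^{1-\gamma_i},\ \alpha_i(1-p)\}$. We have $\alpha_1=\epsilon/(\rho(1-\epsilon))<1$ and $e_1^+=\alpha_2=\rho\omega/(1-\epsilon)$. On $X$, the arithmetic–geometric mean inequality gives $z_1z_2\le\gamma_1y_1+\gamma_2y_2+\alpha_1\alpha_2$. Hence
$$\omega\le\kappa\le e_*^+\le\omega\bigl(1+\epsilon/(1-\epsilon)^2\bigr),$$
and $e_1^+/e_*^+\to\rho$ as $\epsilon\to0$.

For (b), let $f_i(y)=y^{\gamma_i}$ on $[0,1]$ and $x_i=\omega$ for $i=1,2$. Let all other factors equal one, and let all bounds be $[0,1]$. The product is concave, so $h=\omega$. Also, $\max I_1=\omega^{1-\epsilon}=\rho\omega$. Jensen's inequality gives $L_i(p)=\min\{p,\omega^{\gamma_i}p^{1-\gamma_i}\}$ for $i=1,2$.

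In either case, let $a_0<\dots<a_n=1$ be any levels for $f_1$, and put $\Delta_j=a_{j+1}-a_j\le2$. Let $S(t)=\Pr(L_1'(U)>t)$, so that $C_1^+(t)=\int_t^1S$. Let $\pi_j$ be the average of $S$ over $[a_j,a_{j+1}]$, and define
$$F_1=a_0+\sum_{j=0}^{n-1}\Delta_j\mathbf 1[U<\pi_j],\qquad F_2=L_2'(U).$$
The $\pi_j$ are nonincreasing. Thus the first inequality in (2.2) is an equality for $F_1$ at every $a_j$, and for $F_2$ at every level. In case (a), both variables are centered, so they are feasible. In case (b), they are nonnegative and equal one with probability at least $\omega$. Hence $\mathbb E(t-F_i)^+\le(1-\omega)t\le C_i^-(t)$, and they are again feasible.

The derivative $L_1'$ equals $1$ on $(0,\omega)$, equals $(1-\epsilon)(\omega/p)^\epsilon$ on $(\omega,\bar p)$, and equals $a_0$ on $(\bar p,1)$. Therefore, for $a_0\le t<1$,
$$\omega\le S(t)\le\bar p,\qquad(S(t)/\omega)^\epsilon\ge\min\{\rho,(1-\epsilon)/t^+\}.$$
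Let $b_j=\max\{a_j,1/\rho\}$. Since $S$ is nonincreasing, $\pi_j\ge\epsilon S(a_j+\epsilon\Delta_j)$. Moreover, $a_j+\epsilon\Delta_j\le(1+2\epsilon\rho)b_j$. It follows that
$$L_2(\pi_j)=\omega(\pi_j/\omega)^\epsilon\ge\frac{c_\epsilon\omega}{b_j},\qquad\text{where }c_\epsilon=\frac{\epsilon^\epsilon(1-\epsilon)}{1+2\epsilon\rho}.$$
In both cases $a_0\mathbb EF_2=0$, so
$$\mathbb E\,F_1F_2=\sum_j\Delta_jL_2(\pi_j)\ge c_\epsilon\omega\sum_j\frac{\Delta_j}{b_j}\ge c_\epsilon\omega\Bigl(1+\sum_j\Bigl(\frac{b_{j+1}}{b_j}-1\Bigr)\Bigr)\ge c_\epsilon\omega\,\psi_n(\rho).$$
The second inequality holds because the part of $[a_0,1]$ below $1/\rho$ has length at least $1/\rho$ and receives weight $\rho$. The third is the arithmetic–geometric mean inequality, since $b_n/b_0=\rho$.

This bound holds for every grid, and $c_\epsilon\to1$ as $\epsilon\to0$. Theorems 3.3 and 3.4 give the matching upper bounds. ∎

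### A.2. Proof of the lower bounds in Theorem 6.4

Let $\zeta=1-\|x\|^2$. A random point $\xi$ of the ball with mean $x$ satisfies $\mathbb E\|\xi-x\|^2\le\zeta$. Hence $|\operatorname{Cov}(\xi_1,\xi_2)|\le\zeta/2$ and $g_*\le\zeta$. The average of $\zeta$ over the ball is $2/(m+2)$.

Consider the points with $|x_1|,|x_2|\le1/8$ and $1/m\le\zeta\le2/m$. Their share of the volume tends to $\exp(-1/2)-\exp(-1)>0$. At each of them $g_1\ge1$, which proves that $V_1/V_*=\Omega(m)$.

Fix such a point, with $m$ large, and let $4\zeta\le p\le1-4\zeta$. Suppose that $y$ is a unit vector with
$$\langle x,y\rangle=-\frac{(1-2p)\sqrt\zeta}{2\sqrt{p(1-p)}},$$
and put $\eta=\sqrt{\zeta p(1-p)}\,y$. Expanding the norms shows that $x+\eta/p$ and $x-\eta/(1-p)$ lie on the unit sphere. Thus $\eta\in K_p$.

The prescribed inner product has absolute value at most $1/\sqrt8$. Since $\|x\|$ is close to one and $|x_i|\le1/8$, for each $i\in\{1,2\}$ we can choose such a $y$ with $y_i\ge1/2$. Therefore
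$$L_i(p)\ge L(p):=\tfrac12\sqrt{\zeta p(1-p)}\qquad\text{on }[4\zeta,1-4\zeta].$$
Extend $L$ linearly to $L(0)=L(1)=0$. It remains concave and lies below $L_1$ and $L_2$. By (2.3), $Y_1=Y_2=L'(U)$ is feasible at all levels. Consequently,
$$g_\infty\ge\int_{4\zeta}^{1/4}L'(p)^2\,dp=\frac\zeta{16}\int_{4\zeta}^{1/4}\frac{(1-2p)^2}{p(1-p)}\,dp\ge\frac\zeta{64}\ln\frac1{16\zeta}=\Omega\Bigl(\frac{\log m}m\Bigr).$$
Integrating over the chosen points gives $V_\infty/V_*=\Omega(\log m)$. ∎
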